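\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{Minimax Dynamic Regret for Online Regression in RKHS\\ via the Square Root of the Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial online regression with the square loss against comparator sequences of path length at most $P\le T$ in the unit ball of a reproducing kernel Hilbert space. For every normalized kernel we determine the minimax dynamic regret up to absolute constants. It is given by the classical log-determinant bound with one extra term, $P\tr((I+K/\lambda)^{1/2}-I)$, where $K$ is the Gram matrix. The optimal order is attained by a deterministic forecaster that does not know $P$. A second forecaster runs in polynomial time and loses a factor $O((\ln T)^{3/2})$.

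This improves the bounds of Rokhlin \& Karapetyants (2026) by a power of $T/P$ in both of their approximation regimes. For Gaussian kernels the regret is $O(T^{1/3}P^{2/3}+(\ln T)^{d+1})$. For Mat\'ern kernels we find the exact order for every smoothness $\nu$: the cost of movement is $T^{1/3}P^{2/3}$, as in one-dimensional linear regression, precisely when $\nu>d/2$.
\end{abstract}

\section{Introduction}

In online regression with the square loss, the static regret against a fixed predictor is well understood. In finite dimensions it is controlled by the Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk01,AW01}. In a reproducing kernel Hilbert space (RKHS), the kernel version KAAR \cite{GKV04} has regret at most $\lambda\|f\|^2+\ln\det(I+K/\lambda)$, where $K$ is the Gram matrix of the inputs. This bound gives nearly optimal rates for Gaussian and Sobolev kernels \cite{JGR19,ZGGR21}.

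Dynamic regret allows the comparator to move, subject to a bound $P$ on its path length. For convex losses the optimal order is $\sqrt{T(1+P)}$ \cite{ZLZ18}, and the discounted VAW forecaster \cite{JC24} gives a bound of this type for unconstrained linear regression. For exp-concave losses and bounded comparators, Baby and Wang \cite{BW21} obtained the faster rate $T^{1/3}P^{2/3}$, up to logarithms and a power of the dimension $d$. This power was lowered in \cite{ZZS25,WYY26,WZZ26}. The best result known to us is that of Li et al.\ \cite{Li26}. Their bound is $O(d(\ln T)^2+(dTP^2)^{1/3}(\ln T)^{4/3})$, and they show that the factor $d^{1/3}$ is necessary.

Less is known in an RKHS. Gaussian kernels were treated in \cite{BHW21}, random features in \cite{Rok25}, and a well-specified stochastic model in \cite{RGS20}. Our starting point is the work of Rokhlin and Karapetyants \cite{RK26}. They assume that the kernel sections can be approximated by $m$-dimensional subspaces with uniform error $O(e^{-cm^\alpha})$ (the fast regime) or $O(m^{-\beta})$ (the slow regime). Their Theorems 4 and 5 give, respectively, regret of order
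\begin{equation}\label{eq:RK}
\sqrt{TP}\,(\ln T)^{\frac1{2\alpha}}+(\ln T)^{1+\frac1\alpha}+(\ln T)^2,
\qquad
T^{\frac{\beta+1}{2\beta+1}}P^{\frac{\beta}{2\beta+1}}+T^{\frac1{\beta+1}}(\ln T)^{\frac\beta{\beta+1}}.
\end{equation}
They ask whether a generalization of KAAR can do better for Mat\'ern kernels.

We answer this question by finding the order of the minimax regret $\mathcal V_T(P)$ for every kernel. Suppose that $|y_t|\le1$, $\sup_xk(x,x)=1$, and the comparators lie in the unit ball. We prove that, for $0\le P\le T$,
\begin{equation}\label{eq:main}
\mathcal V_T(P)\asymp\inf_{\lambda>0}\Bigl\{\lambda+\sup_{x_{1:T}}\ln\det(I+K/\lambda)+P\sup_{x_{1:T}}\tr\bigl((I+K/\lambda)^{1/2}-I\bigr)\Bigr\},
\end{equation}
with constants independent of $T$, $P$ and the kernel. Under the hypotheses of \cite{RK26}, this replaces \eqref{eq:RK} by
\[
T^{1/3}P^{2/3}+(\ln T)^{1+\frac1\alpha},\qquad D_\beta(T,P)+T^{\frac1{2\beta+2}},
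\]
where $D_\beta(T,0)=0$ and
\begin{equation}\label{eq:D}
D_\beta(T,P)=
\begin{cases}
T^{1/3}P^{2/3},&\beta>1/2,\\
T^{1/3}P^{2/3}\bigl(\ln(eT/P)\bigr)^{2/3},&\beta=1/2,\\
T^{\frac1{2\beta+2}}P^{\frac{2\beta+1}{2\beta+2}},&0<\beta<1/2.
\end{cases}
\end{equation}

Section 2 fixes the notation and recalls KAAR and the Aggregating Algorithm.

In Section 3 we prove the upper bound in \eqref{eq:main} by aggregating KAAR over a family of kernels on time and inputs (Theorem \ref{thm:upper}). Kernels with a time variable were used for changing predictors in \cite{BK07,JROC25}. Here time is replaced by a coarse version of the comparator's arc length. The remainder is treated by dyadic chaining, in the spirit of \cite{GG15}, and by passing to an unbiased random comparator, a device used for dynamic regret in \cite{WYY26}.

In Section 4 we give the polynomial-time forecaster (Theorem \ref{thm:poly}). As in \cite{ZCP23}, it runs one parameter-free linear learner for each element of a multiscale dictionary in time. The additional step is to pass their features through a kernel ridge regression filter.

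In Section 5 we prove the lower bound (Theorem \ref{thm:minimax}). It rests on two known methods: fitting random signs \cite{RS14}, and the van Trees inequality, which was applied to online regression in \cite{GGHS19}.

In Section 6 we evaluate \eqref{eq:main} in the two approximation regimes and for linear and Mat\'ern kernels.

\section{KAAR and two spectral functionals}

Let $\HH$ be an RKHS on an arbitrary set $X$, with kernel $k$ and norm $\|\cdot\|$, and put $k_x=k(\cdot,x)$. In round $t=1,\dots,T$, where $T\ge2$ is known, the learner sees $x_t\in X$, predicts $\hat y_t$, and then sees $y_t$. We assume throughout that
\[
\sup_{x\in X}k(x,x)=1,\qquad |y_t|\le1;
\]
see Remark \ref{rem:scale} for other scales. Put $\ell_t(z)=\frac12(y_t-z)^2$ and
\[
\Reg_T(f_{1:T})=\sum_{t=1}^T\bigl(\ell_t(\hat y_t)-\ell_t(f_t(x_t))\bigr),\qquad
P_T(f_{1:T})=\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|.
\]
Let $\mathcal F_T(R,P)$ be the set of sequences with $\max_t\|f_t\|\le R$ and $P_T(f_{1:T})\le P$. The minimax regret is
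\[
\mathcal V_T(P)=\inf_{\text{forecasters}}\ \sup_{x_{1:T},\,y_{1:T}}\ \sup_{f_{1:T}\in\mathcal F_T(1,P)}\Reg_T(f_{1:T}).
\]
In Sections 2--5 the letters $c,C$ denote positive absolute constants.

The matrix $K=(k(x_s,x_t))_{s,t\le T}$ has the same positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ as the operator $S=\sum_tk_{x_t}\otimes k_{x_t}$. Define
\[
\gamma_K(\lambda)=\sum_i\ln(1+\sigma_i/\lambda),\qquad
\Gamma_K(\lambda)=\sum_i\bigl(\sqrt{1+\sigma_i/\lambda}-1\bigr).
\]
Let $\gamma_T(\lambda)$ and $\Gamma_T(\lambda)$ be their suprema over $x_{1:T}\in X^T$, and put
\[
\Lambda_T(R,P)=\inf_{\lambda>0}\Bigl\{\lambda R^2+\gamma_T(\lambda)+\frac PR\,\Gamma_T(\lambda)\Bigr\}.
\]
We will often use that $A\mapsto\ln\det(I+A)$ is monotone and subadditive on positive semidefinite matrices, and that
$\tr((I+A)^{-1}A)\le\ln\det(I+A)\le\tr A$.

\begin{lemma}\label{lem:spectral}
\begin{enumerate}
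\item[(i)] For $\lambda,N>0$ we have $\sum_{\omega=1}^\infty\gamma_K\bigl(\lambda(1+\omega^2/N^2)\bigr)\le\pi N\,\Gamma_K(\lambda)$.
\item[(ii)] The functions $\gamma_T,\Gamma_T$ are continuous and nonincreasing in $\lambda$, and nondecreasing in $T$. Moreover, $\gamma_{2T}\le2\gamma_T$ and $\Gamma_{2T}\le2\Gamma_T$.
\item[(iii)] We have $\gamma_T(\lambda)\ge\ln(1+T/\lambda)$ and $\Gamma_T(\lambda)\ge\sqrt{1+T/\lambda}-1$. For $R\ge1$,
\[
\ln T+\min\{T,(TP^2)^{1/3}\}\le C\Lambda_T(R,P).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The formula $\int_0^\infty\ln\bigl(1+u/(1+z^2)\bigr)dz=\pi(\sqrt{1+u}-1)$ gives
\begin{equation}\label{eq:integral}
\Gamma_K(\lambda)=\frac1\pi\int_0^\infty\gamma_K\bigl(\lambda(1+z^2)\bigr)\,dz .
\end{equation}
The integrand is nonincreasing, which proves (i).

As a function of $S$, the quantity $\gamma_K$ is monotone and subadditive. By \eqref{eq:integral}, so is $\Gamma_K$. By concavity, $\gamma_K(\lambda)\le\gamma_K(\lambda/a)\le a\gamma_K(\lambda)$ for $a\ge1$, and the same holds for $\Gamma_K$. Taking suprema gives (ii).

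For the first two claims of (iii), repeat one input $x$ and let $k(x,x)\to1$. Next, $\lambda+\ln(1+T/\lambda)\ge\ln(1+T)$. Finally, if $\lambda\ge T$, then $\lambda R^2\ge T$. If $\lambda\le T$, then with $z=\lambda R^2$,
\[
\lambda R^2+\frac PR\Gamma_T(\lambda)\ge z+(\sqrt2-1)P\sqrt{T/z}\ge c(TP^2)^{1/3}.\qedhere
\]
\end{proof}

We use two classical results, written here for the loss $\ell_t$. Clipping a prediction to $[-1,1]$ does not increase its loss.

\begin{theorem}[\cite{GKV04}]\label{thm:KAAR}
Let $\Phi_1,\dots,\Phi_T$ be vectors in a Hilbert space with Gram matrix $G$, where $\Phi_t$ is known before the prediction in round $t$. The clipped KAAR forecaster satisfies, for every $u$,
\[
\sum_t\ell_t(\hat y_t)\le\sum_t\ell_t(\langle u,\Phi_t\rangle)+\frac12\|u\|^2+\frac12\ln\det(I+G).
\]
\end{theorem}

\begin{theorem}[\cite{Vovk01}]\label{thm:AA}
Consider finitely many experts $e$ with predictions $\hat y_t^e\in[-1,1]$ and weights $p(e)>0$, where $\sum_ep(e)\le1$. The Aggregating Algorithm predicts in $[-1,1]$ and satisfies, for every $e$,
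\[
\sum_t\ell_t(\hat y_t)\le\sum_t\ell_t(\hat y_t^e)+\ln\frac1{p(e)}.
\]
\end{theorem}

\section{A general upper bound via aggregation over time changes}

\subsection{Dyadic blocks and the parameter grid}

In Sections 3 and 4 we take $T=2^J$; other horizons are covered by Remark \ref{rem:scale}. For $0\le j\le J$, let $\DD_j$ be the partition of $\{1,\dots,T\}$ into $2^j$ consecutive blocks of equal length. Denote by $B_j(t)\in\DD_j$ the block containing $t$.

Fix $f_{1:T}\in\mathcal F_T(R,P)$. For a block $B\in\DD_j$, $j\ge1$, with parent $B'\in\DD_{j-1}$, put $w_B=f_{\min B}-f_{\min B'}$. This vector vanishes for left children, and the parents are disjoint. Hence, for $0\le m\le J$ and $j\ge1$,
\begin{equation}\label{eq:dyadic}
f_t=f_{\min B_m(t)}+\sum_{i=m+1}^Jw_{B_i(t)},\qquad
\sum_{B\in\DD_j}\|w_B\|\le\min\{P,2^jR\}.
\end{equation}

Let $\mathcal Q=\{2^i:i\in\mathbb Z,\ |i|\le3J\}$.

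\begin{lemma}\label{lem:grid}
Let $1\le R\le T$, $0\le P\le T$ and $0<\lambda'\le T$. There are $\lambda,N\in\mathcal Q$ such that $N\ge P/R$ and, for every $x_{1:T}$,
\[
\lambda R^2+\gamma_K(\lambda)+N\Gamma_K(\lambda)\le2\Bigl(\lambda'R^2+\gamma_K(\lambda')+\frac PR\Gamma_K(\lambda')\Bigr)+2.
\]
The same inequality holds with $\gamma_T,\Gamma_T$ in place of $\gamma_K,\Gamma_K$.
\end{lemma}

\begin{proof}
Obtain $\lambda$ and $N$ by rounding $\max\{\lambda',T^{-2}\}$ and $\max\{P/R,T^{-3}\}$ up to powers of two. It remains to note that $T^{-2}R^2\le1$ and $T^{-3}\Gamma_K(\lambda)\le T^{-3}\tr K/\lambda\le1$.
\end{proof}

\subsection{The forecaster and its regret}

An expert is a tuple $e=(\lambda,N,m,\tau,n)$, where
\begin{itemize}
\item $\lambda,N\in\mathcal Q$ and $m\in\{0,\dots,J\}$; we write $M=2^m$;
\item $\tau_1\le\dots\le\tau_T$ take values in $\{0,1/M,\dots,1\}$ and are constant on each block of $\DD_m$;
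\item $n=(n_B)$ assigns a number in $\{0,\dots,T\}$ to each $B\in\DD_m\cup\dots\cup\DD_J$.
\end{itemize}
Put $v_\omega=\lambda^{-1}(1+\omega^2/N^2)^{-1}$ for $\omega=0,1,\dots$. The expert runs clipped KAAR on the features
\[
\Phi_t=\Bigl(\bigl(\sqrt{v_\omega}\cos(\pi\omega\tau_t)\,k_{x_t}\bigr)_{\omega\ge0},\ \bigl(\sqrt{n_B/|B|}\;\mathbf 1_B(t)\,k_{x_t}\bigr)_B\Bigr),
\]
which lie in an orthogonal sum of copies of $\HH$. Its weight is
\[
p(e)=|\mathcal Q|^{-3}\,4^{-M}\prod_{j=m}^J\prod_{B\in\DD_j}(1-\delta_j)\delta_j^{n_B},\qquad \delta_j=\tfrac12\,4^{-(j-m)}.
\]
For given $m$ there are $\binom{2M}M\le4^M$ sequences $\tau$, so $\sum_ep(e)\le1$. Let $\mathcal A$ be the Aggregating Algorithm over these experts.

\begin{theorem}\label{thm:upper}
For all data, all $1\le R\le T$, $P\ge0$, $\lambda>0$, and all $f_{1:T}\in\mathcal F_T(R,P)$, the forecaster $\mathcal A$ satisfies
\begin{equation}\label{eq:upper}
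\Reg_T(f_{1:T})\le C\Bigl(\lambda R^2+\gamma_K(\lambda)+\frac PR\Gamma_K(\lambda)+(TP^2)^{1/3}+\ln T\Bigr).
\end{equation}
In particular, $\Reg_T(f_{1:T})\le C\Lambda_T(R,P)$.
\end{theorem}

\begin{proof}
The regret never exceeds $2T$. Thus the last claim follows from \eqref{eq:upper} and Lemma \ref{lem:spectral}(iii), and in \eqref{eq:upper} we may assume that $P,\lambda\le T$. By Lemma \ref{lem:grid}, it suffices to take $\lambda,N\in\mathcal Q$ with $N\ge P/R$ and to prove \eqref{eq:upper} with $N\Gamma_K(\lambda)$ as the third term. Let $M=2^m\le T$ be the least power of two with $M\ge\max\{1,(TP^2)^{1/3}\}$.

\emph{Step 1: the time change.} Put $\zeta_t=P^{-1}\sum_{s<t}\|f_{s+1}-f_s\|$, with $\zeta_t=0$ if $P=0$. Let $F:[0,1]\to\HH$ interpolate the values $F(\zeta_t)=f_t$ linearly and be constant on $[\zeta_T,1]$. Then $F$ is $P$-Lipschitz and $\|F\|\le R$. Let $a_\omega\in\HH$ be its cosine coefficients. Parseval's identity for $F$ and $F'$ gives
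\[
\|a_0\|^2+\frac12\sum_{\omega\ge1}\|a_\omega\|^2\le R^2,\qquad
\frac{\pi^2}2\sum_{\omega\ge1}\omega^2\|a_\omega\|^2\le P^2\le N^2R^2 .
\]
Therefore $F(\zeta)=\sum_{\omega\ge0}a_\omega\cos(\pi\omega\zeta)$ with uniform convergence, and
\begin{equation}\label{eq:norm}
\sum_{\omega\ge0}\|a_\omega\|^2/v_\omega\le3\lambda R^2 .
\end{equation}
Choose $\tau_t=\lfloor M\zeta_{\min B_m(t)}\rfloor/M$.

\emph{Step 2: the remainder.} Keep the vectors $w_B$ on levels $j>m$. For $B\in\DD_m$, redefine $w_B=f_{\min B}-F(\tau_{\min B})$, so that $\|w_B\|\le P/M$. From now on, $B$ ranges over the levels $j\ge m$. Put $z_B=\|w_B\|\sqrt{|B|}$. By \eqref{eq:dyadic} and $TP^2\le M^3$,
\begin{equation}\label{eq:z}
f_t=F(\tau_t)+\sum_{B\ni t}w_B,\qquad
\sum_{B\in\DD_j}z_B\le P\sqrt{T2^{-j}}\le M2^{-(j-m)/2}.
\end{equation}
Keeping the data fixed, draw independent $n_B\in\{\lfloor z_B\rfloor,\lceil z_B\rceil\}$ with $\E n_B=z_B$. Then $n_B\le T$ and $\operatorname{Var}n_B\le z_B$. This defines a random expert $e$. We compare it with the vector
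\[
u=\Bigl((a_\omega/\sqrt{v_\omega})_{\omega\ge0},\ (\sqrt{n_B}\,w_B/\|w_B\|)_B\Bigr),
\]
where terms with $w_B=0$ are taken to be zero, here and below. We have
\[
\langle u,\Phi_t\rangle=F(\tau_t)(x_t)+\sum_{B\ni t}\frac{n_B}{z_B}w_B(x_t).
\]
This random variable has mean $f_t(x_t)$ and variance at most $\sum_{B\ni t}z_B/|B|$. Together with \eqref{eq:norm}, this gives
\begin{equation}\label{eq:unbiased}
\E\sum_t\ell_t(\langle u,\Phi_t\rangle)\le\sum_t\ell_t(f_t(x_t))+\frac12\sum_Bz_B,\qquad
\E\|u\|^2\le3\lambda R^2+\sum_Bz_B.
\end{equation}

\emph{Step 3: the determinant and the weight.} Frequency $\omega$ contributes the matrix $v_\omega D_\omega KD_\omega$ to $G$, where $D_\omega=\operatorname{diag}(\cos\pi\omega\tau_t)$ is a contraction. Block $B$ contributes a matrix of trace at most $n_B$. By subadditivity and Lemma \ref{lem:spectral}(i),
\begin{equation}\label{eq:det}
\E\ln\det(I+G)\le\sum_{\omega\ge0}\gamma_K(1/v_\omega)+\sum_Bz_B\le\gamma_K(\lambda)+\pi N\Gamma_K(\lambda)+\sum_Bz_B.
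\end{equation}
Using $-\ln(1-\delta_j)\le2\delta_j$ and \eqref{eq:z}, we also get
\begin{equation}\label{eq:weight}
\E\ln\frac1{p(e)}\le3\ln|\mathcal Q|+M\ln4+M\sum_{i\ge0}\bigl(2^{-i}+2^{-i/2}(2i+1)\ln2\bigr)\le C(M+\ln T).
\end{equation}

Theorems \ref{thm:KAAR} and \ref{thm:AA} hold for every realization of $(e,u)$, and the loss of $\mathcal A$ does not depend on the realization. Take expectations and substitute \eqref{eq:unbiased}--\eqref{eq:weight}. Since $\sum_Bz_B\le4M$ and $M\le1+2(TP^2)^{1/3}$, the bound follows.
\end{proof}

\begin{remark}\label{rem:scale}
The bound $C\Lambda_T(R,P)$ also holds if the game stops early. Indeed, fill the remaining rounds with label $0$ and a fictitious input $*$ having $k_*=0$, and keep the comparator constant. This does not decrease the regret or change $\gamma_T,\Gamma_T$. By Lemma \ref{lem:spectral}(ii), the bound therefore extends to every $T\ge2$.

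Any nonzero bounded kernel can be normalized by rescaling. If $|y_t|\le Y$ with unknown $Y\ge1$, run the forecaster on $y_t/\hat Y$ and multiply its predictions by $\hat Y$, starting from $\hat Y=1$. When a label exceeds $\hat Y$ in absolute value, double $\hat Y$ until it covers that label, and restart. Summing a geometric series gives regret at most $CY^2\Lambda_T(R,P)$. Thus, as in \cite{RK26}, none of $Y,R,P$ has to be known. These comments apply equally to Theorem \ref{thm:poly}.
\end{remark}

\section{A polynomial-time forecaster via filtered features}

The forecaster $\mathcal A$ has exponentially many experts. We now replace the search over $(\tau,n)$ by linear learners. The next lemma is a version of a standard parameter-free bound \cite{MO14}, with the potential of \cite{Pin94}.

\begin{lemma}\label{lem:cosh}
Let $\eta>0$, $\psi_t\in\HH$ and $g_t\in[-2,2]$. Put $\theta_t=\sum_{s\le t}g_s\psi_s$, $V_t=\sum_{s\le t}\|\psi_s\|^2$ and
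\[
q_t=\frac{e^{-2\eta^2V_t}}{4T}(c_t^+-c_t^-),\qquad c_t^\pm=\cosh(\eta\|\theta_{t-1}\pm2\psi_t\|).
\]
Then, for every $w\in\HH$,
\[
\sum_{t=1}^Tg_t\bigl(\langle w,\psi_t\rangle-q_t\bigr)\le\frac1T+2\eta\|w\|V_T+\frac{\|w\|}\eta\ln\Bigl(1+\frac{2T\|w\|}\eta\Bigr).
\]
\end{lemma}

\begin{proof}
The function $z\mapsto\cosh\sqrt z$ is convex. Hence, for given norms of $\theta_{t-1}$ and $\psi_t$, the sum $c_t^++c_t^-$ is largest when these vectors are collinear. So
\[
\tfrac12(c_t^++c_t^-)\le\cosh(\eta\|\theta_{t-1}\|)\cosh(2\eta\|\psi_t\|)\le\cosh(\eta\|\theta_{t-1}\|)\,e^{2\eta^2\|\psi_t\|^2}.
\]
Convexity in $g_t$ gives $\cosh(\eta\|\theta_t\|)\le\frac12(c_t^++c_t^-)+\frac{g_t}4(c_t^+-c_t^-)$. Thus $W_t=T^{-1}e^{-2\eta^2V_t}\cosh(\eta\|\theta_t\|)$ satisfies $W_t\le W_{t-1}+g_tq_t$. The sum to be estimated is therefore at most $1/T+\|w\|\|\theta_T\|-W_T$. Now use $\cosh z\ge e^z/2$ and $az-be^z\le a\ln(a/b)$, with $z=\eta\|\theta_T\|$, $a=\|w\|/\eta$ and $b=e^{-2\eta^2V_T}/(2T)$.
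\end{proof}

Fix $\lambda,N,R\in\mathcal Q$. Put $\lambda_0=\lambda$, $b_0=R$, and
\[
\lambda_j=\lambda(1+4^j/N^2),\qquad b_j=R\min\{N,2^j\},\qquad 1\le j\le J.
\]
Let $K_B$ be the matrix $K$ with all entries outside $B\times B$ set to zero. Define $G$, the lower triangular matrix $L$ with unit diagonal, and the numbers $s_t\ge0$ by
\begin{equation}\label{eq:LDL}
G=\sum_{j=0}^J\frac{2^j}{\lambda_j}\sum_{B\in\DD_j}K_B,\qquad L(I+G)L^\top=\operatorname{diag}(1+s_1,\dots,1+s_T).
\end{equation}
This is the Cholesky factorization, so $s_t$ and row $t$ of $L$ depend only on $x_1,\dots,x_t$.

\medskip
\noindent\emph{Algorithm summary.} In round $t$, the forecaster $\mathcal B(\lambda,N,R)$ acts as follows.
\begin{enumerate}
\item Compute $s_t$ and row $t$ of $L$. If $s_t>1$, call the round inactive: predict $0$, set $g_t=0$ and all $\psi_{t,B}=0$, and skip the remaining steps.
\item Compute the ridge prediction and, for every dyadic block $B$, the filtered feature:
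\[
\bar y_t=-\sum_{r<t}L_{tr}y_r,\qquad \psi_{t,B}=\sum_{r\in B,\ r\le t}L_{tr}k_{x_r}.
\]
\item For $B\in\DD_j$, obtain $q_{t,B}$ from Lemma \ref{lem:cosh}, applied to $(\psi_{s,B})_s$ with $\eta_j=b_j\sqrt J/(\lambda R^2)$.
\item Let $\hat y_t$ be $\tilde y_t=\bar y_t+\sum_Bq_{t,B}$ clipped to $[-1,1]$. After seeing $y_t$, set $g_t=y_t-\hat y_t$.
\end{enumerate}
Let $\mathcal B$ be the Aggregating Algorithm with equal weights over all $(\lambda,N,R)\in\mathcal Q^3$.

\begin{theorem}\label{thm:poly}
For all data, all $1\le R\le T$, $P\ge0$, and all $f_{1:T}\in\mathcal F_T(R,P)$, the forecaster $\mathcal B$ satisfies
\[
\Reg_T(f_{1:T})\le C(\ln T)^{3/2}\Lambda_T(R,P).
\]
\end{theorem}

\begin{proof}
We argue as at the start of the proof of Theorem \ref{thm:upper}, and then round $R$ up to a power of two. It is then enough to show that, for $N\ge P/R$, the regret of $\mathcal B(\lambda,N,R)$ is at most $CJ^{3/2}(\lambda R^2+U)+2$, where $U=\gamma_T(\lambda)+\pi N\Gamma_T(\lambda)$.

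Take $w_B$ as in \eqref{eq:dyadic}, with $w_B=f_1$ for $B\in\DD_0$. Then
\begin{equation}\label{eq:b}
f_t=\sum_{B\ni t}w_B,\qquad\sum_{B\in\DD_j}\|w_B\|\le b_j,\qquad b_j^2\lambda_j4^{-j}\le2\lambda R^2 .
\end{equation}
Let $h=(f_t(x_t))_t$ and $\varepsilon=L(y-h)$. By \eqref{eq:LDL},
\begin{equation}\label{eq:white}
\sum_t\frac{\varepsilon_t^2}{1+s_t}=(y-h)^\top(I+G)^{-1}(y-h)\le\sum_t(y_t-h_t)^2 .
\end{equation}
In an active round,
\[
y_t-\tilde y_t=\varepsilon_t+d_t,\qquad d_t=\sum_B\bigl(\langle w_B,\psi_{t,B}\rangle-q_{t,B}\bigr).
\]
Clipping ensures that $g_t(\hat y_t-\tilde y_t)\ge0$. Consequently,
\[
\ell_t(\hat y_t)\le g_t(y_t-\tilde y_t)-\frac{g_t^2}2
\le\frac{\varepsilon_t^2}{2(1+s_t)}+\frac{s_tg_t^2}2+g_td_t
\le\frac{\varepsilon_t^2}{2(1+s_t)}+3\ln(1+s_t)+g_td_t,
\]
where the last step uses $|g_t|\le2$ and $s_t\le1$. In an inactive round $d_t=0$, and the loss is at most $1/2\le\ln(1+s_t)$. Summing and using \eqref{eq:white}, we obtain
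\begin{equation}\label{eq:split}
\Reg_T(f_{1:T})\le3\ln\det(I+G)+\sum_tg_td_t.
\end{equation}

Repeating the inputs of $B\in\DD_j$ exactly $2^j$ times gives a sequence of length $T$. Hence
\[
\ln\det(I+2^jK_B/\lambda_j)\le\gamma_T(\lambda_j)\le2^{-j}U.
\]
For $j\ge1$, the last inequality holds because each of the first $2^j$ terms in Lemma \ref{lem:spectral}(i) is at least $\gamma_K(\lambda_j)$. By subadditivity, $\ln\det(I+G)\le(J+1)U$.

In an active round, $\|\psi_{t,B}\|^2=(LK_BL^\top)_{tt}$ and $1+s_t\le2$. Therefore
\[
\sum_t\|\psi_{t,B}\|^2\le2\tr\bigl((I+G)^{-1}K_B\bigr)\le2\tr\bigl((I+2^jK_B/\lambda_j)^{-1}K_B\bigr)\le2\lambda_j4^{-j}U.
\]
By Lemma \ref{lem:cosh} and \eqref{eq:b}, level $j$ contributes to $\sum_tg_td_t$ at most
\[
\frac{2^j}T+4\eta_jb_j\lambda_j4^{-j}U+\frac{b_j}{\eta_j}\ln\Bigl(1+\frac{2Tb_j}{\eta_j}\Bigr)
\le\frac{2^j}T+8\sqrt J\,U+\frac{\lambda R^2}{\sqrt J}\ln(1+2T^{10}).
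\]
Summing over $j$ and substituting into \eqref{eq:split} finishes the proof.
\end{proof}

\begin{remark}
A new row of $L$ costs $O(T^2)$ operations. The vectors used by the learner of block $B$ are combinations of the sections $k_{x_r}$, $r\in B$, so their norms cost $O(|B|^2)$. Since $\sum_B|B|^2\le2T^2$, the forecaster $\mathcal B$ needs $O(T^2(\ln T)^3)$ operations per round, if evaluations of $k$ and of elementary functions have unit cost. Up to logarithms this is the cost of KAAR. It is higher than the cost of the subspace forecasters of \cite{RK26}.
\end{remark}

\section{A matching lower bound for every kernel}

In this section $T\ge2$ is arbitrary. Fix a list of $T$ points of $X$ with Gram matrix $K$, and let $\mu$ be its empirical distribution. The inputs $x_t$ will be drawn independently from $\mu$. Let $e_i$ be orthonormal eigenvectors of $\E(k_{x_1}\otimes k_{x_1})$ corresponding to its positive eigenvalues $p_i=\sigma_i/T$. Note that $\sum_ip_i\le1$ and $\E\,e_i(x_1)e_l(x_1)=p_i\delta_{il}$.

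Let $y_t$ be independent symmetric signs, independent of the inputs, and put $\xi_t=y_tk_{x_t}$. The next lemma turns a moving average of the $\xi_t$, which satisfies the constraints only in the mean, into an admissible comparator.

\begin{lemma}\label{lem:noise}
Let $(A_r)_{r\in\mathbb Z}$ be linear operators on the span of the $e_i$. Put
\[
g_t=\sum_{s=1}^TA_{t-s}\xi_s,\qquad\rho=\E\langle\xi_1,A_0\xi_1\rangle,\qquad\Delta=\sum_{r\in\mathbb Z}\E\|(A_{r+1}-A_r)\xi_1\|^2 .
\]
Assume that $T\rho\ge1/6$ and that, for all $t$,
\begin{equation}\label{eq:moments}
\E\|A_0\xi_1\|^2\le6\rho,\qquad\E\langle\xi_t,g_t\rangle^2\le6\rho,\qquad\E\|g_t\|^2\le6,\qquad\Delta\le6P^2/T^2 .
\end{equation}
Then $\mathcal V_T(P)\ge T\rho/124$.
\end{lemma}

\begin{proof}
Let $\chi(z)=1/\max\{1,z\}$ for $z\ge0$. This function is $1$-Lipschitz and $\chi(z)\ge1-z$. With $\epsilon=1/62$, define
\[
f_t=\epsilon\theta_tg_t,\qquad\theta_t=\chi(\epsilon\|g_t\|)\,\chi\bigl(\epsilon P_T(g_{1:T})/P\bigr).
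\]
If $P=0$, then $g_t$ does not depend on $t$, and we omit the second factor and all terms coming from it. The first factor projects $\epsilon g_t$ onto the unit ball, which is a nonexpansive map. The second factor does not depend on $t$. Hence $f_{1:T}\in\mathcal F_T(1,P)$ for every outcome.

Let $\theta_t'$ be the value of $\theta_t$ computed with $\xi_t$ replaced by $0$. It is independent of $\xi_t$. The summands of $g_s$ and of $g_{s+1}-g_s$ are independent and centered, so deleting one does not increase the second moment. Thus
\[
\E\theta_t'\ge1-\epsilon\sqrt6-\epsilon T\sqrt\Delta/P\ge1-5\epsilon,\qquad
\E\,\theta_t'\langle\xi_t,g_t\rangle=\rho\,\E\theta_t'.
\]
Furthermore,
\[
|\theta_t-\theta_t'|\le\epsilon\|A_0\xi_t\|+\frac\epsilon P\sum_{s=1}^{T-1}\|(A_{s+1-t}-A_{s-t})\xi_t\|.
\]
By the Cauchy--Schwarz inequality and $1/T\le6\rho$,
\[
\bigl(\E|\theta_t-\theta_t'|^2\bigr)^{1/2}\le\epsilon\sqrt{6\rho}+\epsilon\sqrt{T\Delta}/P\le9\epsilon\sqrt\rho .
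\]
It follows that
\[
\E\,y_tf_t(x_t)=\epsilon\,\E\,\theta_t\langle\xi_t,g_t\rangle\ge\epsilon\rho(1-5\epsilon-9\sqrt6\,\epsilon),\qquad\E f_t(x_t)^2\le6\epsilon^2\rho .
\]
Every forecaster has $\E\ell_t(\hat y_t)\ge1/2$, while $\ell_t(f_t(x_t))=\frac12-y_tf_t(x_t)+\frac12f_t(x_t)^2$. The expected regret is therefore at least $T\epsilon\rho(1-31\epsilon)=T\rho/124$.
\end{proof}

By Lemma \ref{lem:spectral}, there are unique positive solutions of
\[
\lambda_{\rm s}=\gamma_T(\lambda_{\rm s}),\qquad\lambda_{\rm d}=P\,\Gamma_T(\lambda_{\rm d}),
\]
where we set $\lambda_{\rm d}=0$ if $P=0$. By monotonicity,
\begin{equation}\label{eq:roots}
\max\{\lambda_{\rm s},\lambda_{\rm d}\}\le\Lambda_T(1,P)\le3\max\{\lambda_{\rm s},\lambda_{\rm d}\}.
\end{equation}
Since $\gamma_T(1)\ge\ln3$, we have $\lambda_{\rm s}\ge1$. For $0<P\le T$ we have $\Gamma_T(P/2)\ge\sqrt3-1>1/2$, and hence $\lambda_{\rm d}\ge P/2$.

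\begin{lemma}\label{lem:dynamic}
If $0<P\le T$ and $\lambda_{\rm d}\ge1$, then $\mathcal V_T(P)\ge\lambda_{\rm d}/248$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{\rm d}$, and choose the points so that $\lambda/2\le P\Gamma_K(\lambda)\le\lambda$. Put $u_i=Tp_i/\lambda$. We average each eigendirection over its own window:
\[
A_re_i=a_i\Bigl(1-\frac{|r|}{n_i}\Bigr)_+e_i,\qquad a_i=\frac P{\lambda\sqrt{1+u_i}},\qquad n_i=\frac T{P\sqrt{1+u_i}} .
\]
These numbers satisfy
\[
a_i\le2,\qquad a_in_ip_i\le1,\qquad a_in_i\le\frac T\lambda,\qquad\frac{a_i}{n_i}=\frac{P^2}{\lambda T}.
\]
We have $\rho=\sum_ia_ip_i\le2$ and $T\rho=P\sum_iu_i/\sqrt{1+u_i}$. The ratio of $u/\sqrt{1+u}$ to $\sqrt{1+u}-1$ lies in $[1,2]$, so $\lambda/2\le T\rho\le2\lambda$.

For any real $n>0$, the function $\phi(r)=(1-|r|/n)_+$ satisfies
\[
\sum_{r\ne0}\phi(r)^2\le\int\phi^2\le n,\qquad\sum_r(\phi(r+1)-\phi(r))^2\le\int(\phi')^2=\frac2n .
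\]
Also, $0\le\langle\xi_t,A_0\xi_t\rangle\le2$, and the $\xi_s$ with $s\neq t$ are independent and centered given $\xi_t$. Hence
\begin{align*}
\E\|A_0\xi_1\|^2&=\sum_ia_i^2p_i\le2\rho,&
\E\langle\xi_t,g_t\rangle^2&\le2\rho+\sum_ia_i^2n_ip_i^2\le3\rho,\\
\E\|g_t\|^2&\le\sum_ia_i^2p_i(1+n_i)\le2\rho+\frac{T\rho}\lambda\le6,&
\Delta&\le\sum_i\frac{2a_i^2p_i}{n_i}=\frac{2P^2\rho}{\lambda T}\le\frac{4P^2}{T^2}.
\end{align*}
Lemma \ref{lem:noise} now gives the claim.
\end{proof}

For the static term we need the van Trees inequality \cite{GL95}. Suppose that a real parameter $\vartheta$ has a smooth prior density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Suppose also that the observation takes finitely many values, with smooth positive probabilities and Fisher information $\mathcal I(\vartheta)$. Then every estimator satisfies $\E(\hat\vartheta-\vartheta)^2\ge(\mathcal I_0+\E\mathcal I(\vartheta))^{-1}$.

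\begin{lemma}\label{lem:static}
We have $\mathcal V_T(0)\ge\lambda_{\rm s}/640$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{\rm s}\ge1$, choose the points so that $\lambda/2\le\gamma_K(\lambda)\le\lambda$, and put $u_i=Tp_i/\lambda$.

Suppose first that $\sum_{u_i\le1}\ln(1+u_i)\ge\lambda/4$. Let $\Pi$ be the orthogonal projector onto the span of the $e_i$ with $u_i\le1$, and take $A_r=\Pi/\lambda$ for all $r$. Then $\Delta=0$ and $T\rho=\sum_{u_i\le1}u_i\in[\lambda/4,2\lambda]$. Moreover,
\[
\E\|A_0\xi_1\|^2=\frac\rho\lambda\le\rho,\qquad
\E\langle\xi_t,g_t\rangle^2\le\rho+\sum_{u_i\le1}\frac{Tp_i^2}{\lambda^2}\le2\rho,\qquad
\E\|g_t\|^2=\frac{T\rho}\lambda\le2 .
\]
Lemma \ref{lem:noise} gives $\mathcal V_T(0)\ge\lambda/496$.

Otherwise, the set $Z=\{i:u_i>1\}$ satisfies $\sum_{i\in Z}\ln(1+u_i)\ge\lambda/4$. Note that $|Z|\le\lambda/\ln2\le2\lambda$. Put $h=(8\lambda)^{-1/2}$, and let $\vartheta_i$, $i\in Z$, be independent with density $h^{-1}\cos^2(\pi\vartheta/(2h))$ on $[-h,h]$. This density has $\mathcal I_0=8\pi^2\lambda$, and $f=\sum_{i\in Z}\vartheta_ie_i$ has norm at most $1/2$. Given $f$, draw independent pairs with $x_t\sim\mu$ and $y_t\in\{-1,1\}$ of conditional mean $f(x_t)$. The Fisher information about $\vartheta_i$ in one pair is $\int e_i^2/(1-f^2)\,d\mu\le4p_i/3$.

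Given the past, the prediction in round $t$ is a function $\hat f_t$ of $x_t$. Put $\hat\vartheta_{t,i}=p_i^{-1}\int\hat f_te_i\,d\mu$. Apply Bessel's inequality, and then the van Trees inequality conditionally on the other coordinates. The expected regret in round $t$ is
\[
\frac12\E\int(\hat f_t-f)^2d\mu\ge\frac12\sum_{i\in Z}p_i\,\E(\hat\vartheta_{t,i}-\vartheta_i)^2\ge\frac1{160}\sum_{i\in Z}\frac{p_i}{\lambda+(t-1)p_i}.
\]
The sum over $t$ is at least $\frac1{160}\sum_{i\in Z}\ln(1+u_i)\ge\lambda/640$.
\end{proof}

\begin{theorem}[Minimax dynamic regret]\label{thm:minimax}
There are absolute constants $c,C>0$ such that, for every kernel with $\sup_xk(x,x)=1$, every $T\ge2$ and every $0\le P\le T$,
\[
c\,\Lambda_T(1,P)\le\mathcal V_T(P)\le C\,\Lambda_T(1,P).
\]
One deterministic forecaster attains the upper bound for all $P$ simultaneously.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and Remark \ref{rem:scale}. For the lower bound we use \eqref{eq:roots}. If $\lambda_{\rm d}\ge\lambda_{\rm s}$, then $\lambda_{\rm d}\ge1$ and Lemma \ref{lem:dynamic} applies. Otherwise, use $\mathcal V_T(P)\ge\mathcal V_T(0)$ and Lemma \ref{lem:static}.
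\end{proof}

The data in this section do not depend on the predictions, so the lower bound also holds for the expected regret of randomized forecasters.

\section{Explicit regret rates}

In this section the constants may depend on the kernel, unless stated otherwise. We assume that $0\le P\le T$; for larger $P$ the minimax regret is of order $T$. The radius $R\ge1$ is fixed but unknown, and $T\ge R$. Since $\Lambda_T(R,P)\le R^2\Lambda_T(1,P)$, it suffices to estimate $\Lambda_T(1,P)$. All upper bounds below hold for $\mathcal B$ with an extra factor $(\ln T)^{3/2}$.

\subsection{Fast and slow approximation regimes}

Following \cite{RK26}, put $\mathcal E(V)=\sup_{x\in X}\|(I-\Pi_V)k_x\|$, where $\Pi_V$ is the orthogonal projector onto $V\subset\HH$. Let $V_m$ be subspaces with $\dim V_m\le m$. We have $\sigma_1\le T$, and Ky Fan's maximum principle gives
\begin{equation}\label{eq:KyFan}
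\sum_{i>m}\sigma_i\le\tr\bigl((I-\Pi_{V_m})S\bigr)\le T\mathcal E(V_m)^2 .
\end{equation}
The subspaces enter only the analysis. The forecasters use neither them nor their approximation rates.

\begin{theorem}[Fast regime]\label{thm:fast}
If $\mathcal E(V_m)\le C_1\exp(-C_2m^\alpha)$ with $\alpha>0$, then $\mathcal A$ satisfies, on $\mathcal F_T(R,P)$,
\[
\Reg_T(f_{1:T})=O\bigl(T^{1/3}P^{2/3}+(\ln T)^{1+1/\alpha}\bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:KyFan}, $\sum_i\sqrt{\sigma_i}=O(\sqrt T)$, so $\Gamma_T(\lambda)=O(\sqrt{T/\lambda})$. For $\lambda\ge1$ and $m=\lceil(\ln T/C_2)^{1/\alpha}\rceil$,
\[
\gamma_T(\lambda)\le m\ln(1+T)+T\mathcal E(V_m)^2=O\bigl((\ln T)^{1+1/\alpha}\bigr).
\]
Apply Theorem \ref{thm:upper} with $\lambda=1+(TP^2)^{1/3}$.
\end{proof}

By \cite[Section 4]{RK26}, the hypothesis holds with $\alpha=1/d$ for the Gaussian kernel on a compact subset of $\mathbb R^d$, and for the analytic dot-product kernels considered there. The term $T^{1/3}P^{2/3}$ cannot be improved for any kernel, by Lemma \ref{lem:spectral}(iii) and Theorem \ref{thm:minimax}.

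\begin{theorem}[Slow regime]\label{thm:slow}
If $\mathcal E(V_m)\le C_1m^{-\beta}$ with $\beta>0$, then $\mathcal A$ satisfies, on $\mathcal F_T(R,P)$,
\[
\Reg_T(f_{1:T})=O\bigl(D_\beta(T,P)+T^{\frac1{2\beta+2}}\bigr),
\]
where $D_\beta$ is defined in \eqref{eq:D}.
\end{theorem}

\begin{proof}
Put $r=2\beta+1$. By \eqref{eq:KyFan}, $m\sigma_{2m}\le C_1^2Tm^{-2\beta}$, so $\sigma_i=O(Ti^{-r})$. For $u\ge1$, let $h(u)$ equal $u^{1/2}$, $u^{1/2}\ln(eu)$ or $u^{1/r}$, according as $r>2$, $r=2$ or $r<2$. Split the following sums at $i=u^{1/r}$, and use $\sqrt{1+z}-1\asymp\min\{z,\sqrt z\}$. This gives
\begin{equation}\label{eq:sums}
\sum_{i\ge1}\ln(1+ui^{-r})\asymp u^{1/r},\qquad\sum_{i\ge1}\bigl(\sqrt{1+ui^{-r}}-1\bigr)\asymp h(u).
\end{equation}

Let $\lambda_1=T^{1/(r+1)}$ and $\lambda_2=D_\beta(T,P)\le T$. Then $(T/\lambda_1)^{1/r}=\lambda_1$, and $Ph(T/\lambda_2)\asymp\lambda_2$ for $P>0$. The latter is an equality if $r\ne2$. For $r=2$ it follows from $\ln(eT/\lambda_2)\asymp\ln(eT/P)$. Hence
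\begin{equation}\label{eq:balance}
u_*^{1/r}+Ph(u_*)\asymp\lambda_*,\qquad\text{where }\lambda_*=\max\{\lambda_1,\lambda_2\},\quad u_*=T/\lambda_*\in[1,T].
\end{equation}
By \eqref{eq:sums} and \eqref{eq:balance}, $\Lambda_T(1,P)=O(\lambda_*)$. It remains to apply Theorem \ref{thm:upper}.
\end{proof}

\subsection{Linear kernel}

\begin{corollary}\label{cor:linear}
Let $k(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$, where $d\le T$. Then, with absolute constants,
\[
\mathcal V_T(P)\asymp d\ln\bigl(1+\sqrt T/d\bigr)+\min\bigl\{(dTP^2)^{1/3},\sqrt{TP}\bigr\}.
\]
\end{corollary}

\begin{proof}
The matrix $K$ has rank at most $d$ and trace at most $T$. Cycling through an orthonormal basis gives $d$ eigenvalues that are at least $T/(2d)$. By concavity,
\[
\gamma_T(\lambda)\asymp d\ln\Bigl(1+\frac T{d\lambda}\Bigr),\qquad\Gamma_T(\lambda)\asymp\min\Bigl\{\sqrt{dT/\lambda},\ T/\lambda\Bigr\}.
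\]
Thus $\lambda_{\rm s}$ and $\lambda_{\rm d}$ are comparable to the two terms in the statement. Apply \eqref{eq:roots} and Theorem \ref{thm:minimax}.
\end{proof}

For regression, this removes the logarithmic gap between the upper and lower bounds of \cite{Li26}. Their algorithm, on the other hand, is efficient and proper, and it covers general exp-concave losses.

\subsection{Mat\'ern kernels}

The RKHS of the Mat\'ern kernel of smoothness $\nu>0$ on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with an equivalent norm \cite[Corollary 10.13]{Wen05}.

\begin{corollary}\label{cor:matern}
Let $k$ be the Mat\'ern kernel of smoothness $\nu>0$ on a bounded set $X\subset\mathbb R^d$ with nonempty interior. Uniformly in $T\ge2$ and $0\le P\le T$,
\[
\mathcal V_T(P)\asymp T^{\frac d{2(\nu+d)}}+
\begin{cases}
T^{1/3}P^{2/3},&\nu>d/2,\\
T^{1/3}P^{2/3}\bigl(\ln(eT/P)\bigr)^{2/3},&\nu=d/2,\\
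T^{\frac d{2(\nu+d)}}P^{\frac{2\nu+d}{2(\nu+d)}},&\nu<d/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Put $\beta=\nu/d$ and $r=2\beta+1$. Only Gram matrices matter, so we may work in the RKHS on $\mathbb R^d$.

For the upper bound, take a smooth function $\zeta$ that equals $1$ on $X$ and has compact support inside an open cube. The Fourier coefficients $c_n$, $n\in\mathbb Z^d$, of $\zeta f$ on this cube satisfy $\sum_n(1+|n|)^{2s}|c_n|^2\le C\|f\|^2$. If $c_n=0$ for $|n|_\infty\le l$, then the Cauchy--Schwarz inequality gives $\sup_X|f|\le C(l+1)^{-\nu}\|f\|$. The orthogonal complement $V$ of the space of such $f$ has $\dim V\le(2l+1)^d$ and $\mathcal E(V)\le C(l+1)^{-\nu}$. Hence Theorem \ref{thm:slow} applies.

For the lower bound, fix a cube $Q\subset X$ and the integer $l$ with $2^{dl}\le T<2^{d(l+1)}$. Let the inputs include the centers of the $2^{dl}$ dyadic subcubes of $Q$ of level $l$. Fix $\varphi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[1/4,3/4]^d$. For $0\le j\le l$, let $\varphi_1,\dots,\varphi_{2^{dj}}$ be its rescaled copies on the subcubes of level $j$, and consider $f=\sum_ia_i\varphi_i$.

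The supports are disjoint, so $\|f\|_{H^n}^2\le C2^{j(2n-d)}|a|^2$ for $n=0$ and $n=\lceil s\rceil$. H\"older's inequality for the Fourier transform extends this to $n=s$. In each subcube, $\varphi_i=1$ at no fewer than $2^{d(l-j-1)}$ inputs. Thus
\[
\|f\|^2\le C2^{2\nu j}|a|^2,\qquad\langle Sf,f\rangle=\sum_tf(x_t)^2\ge2^{d(l-j-1)}|a|^2 .
\]
The Courant--Fischer theorem gives $\sigma_{2^{dj}}\ge cT2^{-djr}$. Therefore $\sigma_i\ge cTi^{-r}$ for all $i\le2^{dl}$.

The lower estimates in \eqref{eq:sums} are already provided by the indices $i\le\max\{1,2^{-d}u^{1/r}\}$. For $u=u_*\le T$ these indices do not exceed $2^{dl}$. By \eqref{eq:balance}, $\gamma_T(\lambda_*)+P\Gamma_T(\lambda_*)\ge c\lambda_*$. Monotonicity in $\lambda$ now gives $\Lambda_T(1,P)\ge c\lambda_*$, and Theorem \ref{thm:minimax} completes the proof.
\end{proof}

\begin{remark}
As an example, take $d=1$, $\nu=3/2$ and $P=1$, and ignore logarithms in the earlier bounds. Then \cite{RK26} gives $T^{5/8}$, and the convex-loss bound \cite{ZLZ18} gives $T^{1/2}$. Inserting the algorithm of \cite{Li26} into the subspace reduction of \cite{RK26} gives $\min_m\{m+(mT)^{1/3}+Tm^{-3/2}\}\asymp T^{5/11}$. The bound of \cite{RGS20}, which requires a well-specified model, is $T^{3/7}$. By Corollary \ref{cor:matern}, the correct order is $T^{1/3}$.

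For $P=0$ and any $\nu$, the corollary gives the static rate of \cite{ZGGR21} without the factor $T^\varepsilon\ln T$.
\end{remark}

\section{Conclusion}

Up to absolute constants, the minimax dynamic regret over the unit ball of an RKHS is determined by two functionals of the Gram matrix. The log-determinant is the cost of learning a fixed function, and the trace of the square root is the cost of following its movement. For Mat\'ern kernels, the square roots of the normalized eigenvalues are summable exactly when $\nu>d/2$, which explains the change of rate at that point.

Two computational questions remain. The forecaster with the optimal order takes exponential time, and we do not know whether the factor $(\ln T)^{3/2}$ can be removed in polynomial time. We also do not know whether the rates of Section 6 can be reached at the lower per-round cost of the subspace methods of \cite{JGR19,RK26}.

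\end{document}
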